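# Blending a Three-Operator Splitting with Three-Block ADMM: The Sharp Step Size 64/L for a Quadratic Smooth Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-operator splitting of Anshika, Li, Ghosh and Zhang replaces a lagged gradient in the dual form of three-block ADMM by a fresh one, with the aim of allowing larger step sizes. We determine how much can be gained by mixing the two gradients, with weight $\alpha$ on the fresh one. When the smooth term is a convex quadratic with $L$-Lipschitz gradient and the other two terms are closed, proper and convex, we find the exact worst-case step size range for every $\alpha\in[0,1]$. It is $(0,4/L]$ at both endpoints, and it is largest at $\alpha=3/128$, where it equals $(0,64/L]$. We also prove two limits. No constant linear combination of past gradients of the two kinds, of any length, extends the range beyond an absolute multiple of $1/L$. For nonquadratic smooth terms, every $\alpha\in(0,1]$ admits a divergent example at every step size.

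## 1 Introduction

Splitting methods minimize a sum of functions by treating one summand at a time. For two summands, the Douglas-Rachford splitting of Lions and Mercier [14] and its dual counterpart, the alternating direction method of multipliers (ADMM), converge with any step size. This property is easily lost for three summands,

$$\min_x\ d_1(x)+d_2(x)+d_3(x).\tag{1}$$

Here the $d_i$ are closed, proper and convex, and $\nabla d_2$ is $L$-Lipschitz. The Davis-Yin splitting [8] converges for step sizes $\gamma<2/L$, while the direct three-block extension of ADMM can diverge [6].

Anshika, Li, Ghosh and Zhang [1] considered two iterations of the form

$$\begin{aligned}
x^k&=\operatorname{prox}_{\gamma d_3}(z^k),\\
p^{k+1}&=\operatorname{prox}_{\gamma d_1}(2x^k-z^k-\gamma g^k),\\
v^{k+1}&=\operatorname{prox}_{\gamma d_2}(p^{k+1}+\gamma g^k),\\
z^{k+1}&=z^k+v^{k+1}-x^k.
\end{aligned}\tag{2}$$

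They showed that the lagged gradient $g^k=\nabla d_2(v^k)$ gives the dual form of three-block ADMM. They proposed the fresh gradient $g^k=\nabla d_2(x^k)$ instead, and observed convergence with large step sizes on two test problems, both with quadratic $d_2$. They proved convergence for all $\gamma$ when $d_1$ and $d_2$ depend on orthogonal subspaces. Their other convergence results assume that the iteration operator is averaged.

We ask how far the step size range can be enlarged by the choice of $g^k$. The main object of this paper is the blend

$$g^k=\alpha\nabla d_2(x^k)+(1-\alpha)\nabla d_2(v^k).\tag{3}$$

For quadratic $d_2$, its behavior is governed by the polynomial

$$q_\alpha(h)=4(1+2\alpha h)-h(1-\alpha h)^2.\tag{4}$$

Throughout, we assume that $\partial d_1+\nabla d_2+\partial d_3$ has a zero. The main contributions are as follows.

1. Let $\alpha\in[0,1]$ and let $d_2$ be quadratic with Hessian $H$. If $q_\alpha\ge0$ on the spectrum of $\gamma H$, then (2)–(3) converges weakly for all $d_1,d_3$ (Theorem 4.3). For a singular matrix $H$, this condition is also necessary (Corollary 5.3).
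2. For quadratic $d_2$, the best real weight is $\alpha=3/128$, with exact range $0<\gamma\le64/L$. This is sixteen times the range of either scheme being blended (Theorem 5.4).
3. There is an absolute constant $\Gamma_*$ such that every constant linear combination of gradients at current and past points $x^j,v^j$ fails on some problem with quadratic $d_2$ once $\gamma L\ge\Gamma_*$ (Theorem 6.1). The proof gives no numerical value for $\Gamma_*$.
4. For every $\alpha\in(0,1]$ and every value of $\gamma L$, the iteration diverges on a problem in $\mathbb R^4$ with a nonquadratic, strongly convex $d_2$ (Theorem 6.2).

To the best of our knowledge, the blend (3) has not been studied for $0<\alpha<1$.

Section 2 collects notation and standard facts. Section 3 reviews related schemes and rewrites the iteration. Section 4 proves convergence, and Section 5 proves sharpness. Section 6 treats longer memory and nonquadratic terms. Section 7 concludes.

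## 2 Basic Notation and Fundamental Results

Let $\mathcal X$ be a real Hilbert space. We write $d^*$ for the convex conjugate of $d$, $i_C$ for the indicator function of $C$, and $\Delta y^k=y^k-y^{k-1}$. The open unit disc in $\mathbb C$ is $\mathbb D$. We call $d_2$ *quadratic* if
$$d_2(x)=\tfrac12\langle Hx,x\rangle+\langle b,x\rangle+\text{const},$$
where $H$ is bounded, self-adjoint and positive semidefinite.

We use the following facts. See [3] for the first two and [9] for the last two.

- **(F1)** For closed proper convex $d$, we have $y=\operatorname{prox}_d(z)$ if and only if $z-y\in\partial d(y)$. Also, $u\in\partial d(y)$ if and only if $y\in\partial d^*(u)$.
- **(F2)** The sum of a maximal monotone operator and a continuous affine monotone operator is maximal monotone. The graph of a maximal monotone operator is sequentially closed in the weak $\times$ strong topology.
- **(F3)** (Hurwitz) A locally uniform limit of zero-free holomorphic functions on a connected open set is zero-free or identically zero.
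- **(F4)** (Herglotz) If $G$ is holomorphic on $\mathbb D$, $\operatorname{Re}G>0$ and $G(0)=1$, then $G(s)=\int\frac{\zeta+s}{\zeta-s}\,d\nu(\zeta)$ for a probability measure $\nu$ on the unit circle. In particular, $|G(s)|\le\frac{1+|s|}{1-|s|}$.

## 3 A Blended Three-Operator Splitting Scheme

### 3.1 Existing schemes

With suitable under-relaxation, the Davis-Yin splitting converges for $\gamma<4/L$ [2]. Three-block ADMM converges for small penalties, under rank conditions, when one block is strongly convex [5, 11, 18]. The result of Li, Sun and Toh [11] concerns the middle block, which is the setting of (2)–(3) with $\alpha=0$. When the last constraint matrix is the identity, every penalty is allowed if the last function is smooth and very well conditioned, under further mild assumptions [13]. An identity block alone is not enough [19].

Some schemes outside the form (2) need no step size restriction. Examples are the resolvent splittings of Ryu [17] and of Malitsky and Tam [15], which store two vectors, and ADMM variants that solve a quadratic block twice per iteration [12]. Our upper bounds concern the form (2) only.

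### 3.2 The blended scheme

**Algorithm 1.** Choose $z^0,v^0\in\mathcal X$, $\gamma>0$ and $\alpha\in\mathbb R$. For $k=0,1,2,\ldots$, perform (2) with $g^k$ given by (3).

For $k\ge1$ we have $\gamma\nabla d_2(v^k)=p^k+\gamma g^{k-1}-v^k$. Thus Algorithm 1 uses one gradient and three proximal maps per iteration, as does the scheme of [1]. Like the dual form of ADMM, it stores two vectors.

Replacing each $d_i$ by $\gamma d_i$ reduces (2) to the case $\gamma=1$. We make this reduction in all proofs.

**Lemma 3.1.** *Let $\gamma=1$ and $w^k=z^k-x^k$. For any choice of the vectors $g^k$, iteration (2) is equivalent to $w^k\in\partial d_3(x^k)$ for $k\ge0$, together with the following relations for $k\ge1$:*

$$\begin{aligned}
v^k&=x^k+\Delta w^k,\\
p^k&=v^k+\nabla d_2(v^k)-g^{k-1},\\
a^k&:=-\Delta x^k-w^k-\nabla d_2(v^k)\in\partial d_1(p^k).
\end{aligned}\tag{5}$$

*Proof.* By (F1), the $x$-update says that $w^k\in\partial d_3(x^k)$. The $z$-update and the $v$-update are the first two lines of (5). The $p$-update says that $x^{k-1}-w^{k-1}-g^{k-1}-p^k\in\partial d_1(p^k)$. By the first two lines, this vector is $a^k$. ∎

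## 4 Weak Convergence for a Quadratic Smooth Term

In this section $d_2$ is quadratic and $\alpha\in[0,1]$. We bound one bilinear expression from below by convexity, and bound its sum from above by Parseval's identity. This is the multiplier method of Zames and Falb [20], which Lessard, Recht and Packard [10] applied to optimization algorithms. See [16] for another case in which convexity gives a larger parameter range than monotonicity.

Let $\gamma=1$. By (F2), the operator
$$\mathbb M(y,u)=\big(\partial d_1(y)+\nabla d_2(y)+u\big)\times\big(\partial d_3^*(u)-y\big)$$
is maximal monotone. It has a zero $(x^*,w^*)$ by our standing assumption. Put $a^*=-w^*-\nabla d_2(x^*)$.

To *center* the iteration at this zero, we subtract $x^*$ from $x^k,v^k,p^k$, subtract $w^*$ from $w^k$, and subtract $a^*$ from $a^k$. We replace $d_1$ by $d_1(x^*+\cdot)-d_1(x^*)-\langle a^*,\cdot\rangle$, and treat $d_3$ in the same way with $w^*$. Then $d_i\ge d_i(0)=0$ and $d_i^*\ge0$ for $i=1,3$. The inclusions in Lemma 3.1 still hold, and

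$$\begin{aligned}
x^k&=v^k-\Delta w^k,\\
a^k&=-\Delta x^k-w^k-Hv^k,\\
p^k&=v^k+H\Delta v^k+\alpha H\Delta w^{k-1}.
\end{aligned}\tag{6}$$

The first two relations hold for $k\ge1$, and the third for $k\ge2$. Define

$$S_k=\langle3a^k-a^{k-1},p^k\rangle+\langle2w^k-w^{k-1},3x^k-x^{k-1}\rangle.\tag{7}$$

**Lemma 4.1 (Lower inequality).** *For the centered iteration, the quantities*
$$M_k=\langle a^k,p^k\rangle+\langle w^k,x^k\rangle,\qquad E_k=d_1^*(a^k)+d_3^*(w^k)+\langle w^k,x^k\rangle$$
*are finite and nonnegative for $k\ge1$. Moreover, $S_k\ge2M_k+E_k-E_{k-1}$ for $k\ge2$.*

*Proof.* Finiteness follows from (F1). Both inner products in $M_k$ are nonnegative by monotonicity. Expanding (7) gives
$$S_k=2M_k+\langle\Delta a^k,p^k\rangle+\langle\Delta w^k,x^k\rangle+2\langle\Delta w^k,\Delta x^k\rangle+\langle w^k,x^k\rangle-\langle w^{k-1},x^{k-1}\rangle.$$
Since $p^k\in\partial d_1^*(a^k)$, we have $\langle\Delta a^k,p^k\rangle\ge d_1^*(a^k)-d_1^*(a^{k-1})$. Likewise, $\langle\Delta w^k,x^k\rangle\ge d_3^*(w^k)-d_3^*(w^{k-1})$. Finally, $\langle\Delta w^k,\Delta x^k\rangle\ge0$ by monotonicity. ∎

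**Lemma 4.2 (Upper inequality).** *Suppose that $q_\alpha\ge0$ on the spectrum of $H$. Then there is $c>0$ with the following property. Let $(v^k)$ and $(w^k)$ be any norm-summable sequences indexed by $\mathbb Z$, and define $x^k,a^k,p^k,S_k$ by (6)–(7). Then*
$$\sum_{k\in\mathbb Z}S_k\le-c\sum_{k\in\mathbb Z}\big(\|\Delta^2v^k\|^2+\|\Delta^2w^k\|^2\big).$$

*Proof.* For $|s|=1$, write $v=\sum_kv^ks^k$, and similarly for the other sequences. The difference $\Delta$ becomes multiplication by $\delta=1-s$. Put $D=|\delta|^2\in[0,4]$. Then
$$\delta+\bar\delta=\delta\bar\delta=D,\qquad\delta^2=D\delta-D.\tag{8}$$

First let $\mathcal X=\mathbb R$ and $H=h$ with $q_\alpha(h)\ge0$. Put $t=\alpha h\in[0,h]$ and $u=sw$. From (6),
$$a=-(\delta+h)v-(1+\delta)u,\qquad p=(1+h\delta)v+t\delta u,\qquad \bar wx=(1-\delta)\bar uv-\delta|u|^2.$$
By Parseval's identity, $-\sum_kS_k$ is the mean over the unit circle of
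$$\mathcal Q=-\operatorname{Re}\big[(2+\bar\delta)\bar ap+(1+\bar\delta)(2+\delta)\bar wx\big]=N|v|^2+W|u|^2+\operatorname{Re}(X\bar uv),$$
where
$$\begin{aligned}
N&=\operatorname{Re}\big[(2+\bar\delta)(\bar\delta+h)(1+h\delta)\big],\\
W&=\operatorname{Re}\big[\delta(1+\bar\delta)\big(t(2+\bar\delta)+2+\delta\big)\big],\\
X&=(2+\bar\delta)(1+\bar\delta)(1+h\delta)+t\bar\delta(2+\delta)(\delta+h)-(1+\bar\delta)(2+\delta)(1-\delta).
\end{aligned}$$
By (8), these reduce to
$$2N=4h+(5h+4h^2)D+(1+h)D^2,\qquad 2W=D\big[4+8t+(2+t)D\big],$$
and $X=P\delta+Q\bar\delta$, with
$$P=5h+2t+ht+(2+t)D,\qquad Q=3h+2t+3ht+(1+h)D.$$
Also by (8), $|X|^2=D[(P-Q)^2+PQD]$. Collecting powers of $D$ gives the key identity

$$\begin{aligned}
4NW-|X|^2={}&D(4+3D)\,h\,q_\alpha(h)\\
&+4D^2\big[h(3+2h)+(1+h)t(h-t)\big]\\
&+D^3(1+h)\big[3+2h+3t(h-t)\big].
\end{aligned}\tag{9}$$

Every term on the right is nonnegative, and their sum is at least $3D^2(h+D)$.

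For $D>0$ we have $N,W>0$. For $h$ in a fixed bounded interval, we also have $N+W\le C_0(h+D)$ with a constant $C_0$. The smaller eigenvalue of a positive definite $2\times2$ matrix is at least its determinant divided by its trace. Hence
$$\mathcal Q\ge cD^2\big(|v|^2+|u|^2\big),\qquad c=\frac{3}{4C_0}.\tag{10}$$
This extends to $D=0$ by continuity.

For general $H$, fix $s$. The Hermitian matrix of the form $\mathcal Q-cD^2(|v|^2+|u|^2)$ is polynomial in $h$ and positive semidefinite on the spectrum of $H$. It has a continuous square root there. Substituting $H$ into this square root, by the continuous functional calculus, proves (10) on the complexification of $\mathcal X$. Since $|\delta^2|^2=D^2$ and $\|u\|=\|w\|$, Parseval's identity completes the proof. ∎

**Theorem 4.3 (Convergence theorem).** *Let $d_1,d_3$ be closed, proper and convex, let $d_2$ be quadratic with Hessian $H$, and suppose that $\partial d_1+\nabla d_2+\partial d_3$ has a zero. Let $\alpha\in[0,1]$, and suppose that $q_\alpha\ge0$ on the spectrum of $\gamma H$. Then, for all $z^0,v^0$, the sequences $x^k,p^k,v^k$ of Algorithm 1 converge weakly to one and the same such zero. Moreover, $z^k$ converges weakly and $\|z^{k+1}-z^k\|\to0$.*

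*Proof.* Take $\gamma=1$ and center the iteration at an arbitrary zero of $\mathbb M$.

*Step 1: a finite-horizon estimate.* Fix $K\ge3$. Let $(\tilde v^k,\tilde w^k)$ vanish for $k<0$ and equal $(v^k,w^k)$ for $0\le k\le K$. With $J=(I+H)^{-1}$, continue these sequences by
$$\tilde w^k=\tfrac12\tilde w^{k-1},\qquad\tilde v^k=(I-J)\big(\tilde v^{k-1}-\alpha\Delta\tilde w^{k-1}\big)\qquad(k>K).$$
They decay geometrically because $\|I-J\|<1$. Define $\tilde x^k,\tilde a^k,\tilde p^k,\tilde S_k$ from them by (6)–(7).

For $k>K$, the continuation gives $\tilde p^k=0$ and $2\tilde w^k-\tilde w^{k-1}=0$, so $\tilde S_k=0$. Also, $\tilde S_k=0$ for $k<0$, and $\tilde S_k=S_k$ for $3\le k\le K$. The numbers $\tilde S_0,\tilde S_1,\tilde S_2$ do not depend on $K$. Lemmas 4.1 and 4.2 therefore give

$$2\sum_{k=3}^KM_k+c\sum_{k\in\mathbb Z}\big(\|\Delta^2\tilde v^k\|^2+\|\Delta^2\tilde w^k\|^2\big)\le E_2-\tilde S_0-\tilde S_1-\tilde S_2,\tag{11}$$

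with a right side independent of $K$.

*Step 2: boundedness and residuals.* Since $\Delta^2\tilde w^{K+2}=w^K/4$, estimate (11) shows that $(w^K)$ is bounded. The continuation then gives $\Delta^2\tilde v^{K+2}=J^2v^K+O(1)$, so $(v^K)$ is bounded too.

Letting $K\to\infty$ in (11), we get $\sum_kM_k<\infty$, $\Delta^2v^k\to0$ and $\Delta^2w^k\to0$. For each fixed $j\ge1$, it follows that $v^{k+j}-v^k=j\Delta v^k+o(1)$. Thus
$$\limsup_k\|\Delta v^k\|\le\frac2j\sup_k\|v^k\|.$$
Hence $\Delta v^k\to0$, and in the same way $\Delta w^k\to0$. By (6),
$$x^k-v^k\to0,\qquad p^k-v^k\to0,\qquad a^k+w^k+Hp^k\to0,\qquad\Delta z^k\to0.$$
In centered variables, $(a^k+Hp^k+w^k,\ x^k-p^k)\in\mathbb M(p^k,w^k)$. By (F2), every weak sequential cluster point of $(x^k,w^k)$ is a zero of $\mathbb M$.

*Step 3: uniqueness of the cluster point.* Take two such cluster points and center at the first. Denote the second by $(\bar x,\bar w)$, and put $\bar a=-\bar w-H\bar x$. The numbers $\langle\bar a,\bar x\rangle$, $\langle\bar w,\bar x\rangle$ and $\langle H\bar x,\bar x\rangle$ are nonnegative and sum to zero. Therefore $H\bar x=0$ and $\bar a=-\bar w$.

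Step 2 applies to either center. So both $M_k$ and
$$\bar M_k=\langle a^k-\bar a,p^k-\bar x\rangle+\langle w^k-\bar w,x^k-\bar x\rangle$$
are summable. By (6),
$$\bar M_k-M_k=\langle\Delta x^k,\bar x\rangle+\langle p^k-x^k,\bar w\rangle=\Lambda_k-\Lambda_{k-1},$$
where $\Lambda_k=\langle x^k,\bar x\rangle+\langle w^k+Hv^k+\alpha Hw^{k-1},\bar w\rangle$. Hence $\Lambda_k$ converges.

Its limits along the two subsequences are $0$ and $\|\bar x\|^2+\|\bar w\|^2+\alpha\langle H\bar w,\bar w\rangle$. Thus $\bar x=\bar w=0$. The bounded sequence $(x^k,w^k)$ therefore converges weakly, and the remaining claims follow from Step 2. ∎

## 5 The Sharp Step Size Range

### 5.1 A test problem in the plane

For use in Section 6, we allow the more general rule

$$g^k=\sum_{j=0}^{\ell}\big[\alpha_j\nabla d_2(x^{k-j})+\beta_j\nabla d_2(v^{k-j})\big],\tag{12}$$

with constant real weights. The past iterates needed at $k=0$ are part of the initial data. Put
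$$\psi(s)=1-\sum_{j=0}^\ell(\alpha_j+\beta_j)s^{j+1},\qquad\phi(s)=1-\sum_{j=0}^\ell\beta_js^{j+1}.$$
As before, $\delta=1-s$, but now $s$ is any complex number. For the blend (3), $\psi=\delta$ and $\phi=\alpha+(1-\alpha)\delta$.

Consider on $\mathbb R^2$ the functions

$$d_1=i_{\mathbb R(1,m)},\qquad d_2(x)=\tfrac h2x_2^2,\qquad d_3=i_{\mathbb R(1,n)},\tag{13}$$

with $h\ge0$ and slopes $m\ne n$. The unique minimizer is $0$, and it is a zero of $\partial d_1+\nabla d_2+\partial d_3$. Dai and Yan [7] use a problem of this type as a counterexample for a primal-dual method.

**Lemma 5.1.** *Let*
$$\begin{aligned}
\Pi(s)={}&\delta\big[(1+mn)\delta+hmn\big]\big[1+mn+h\phi\big]\\
&+(m-n+mh\delta)(m-n-nh\psi).
\end{aligned}\tag{14}$$
*Then $\Pi(0)=(1+h)(1+m^2)(1+n^2)$. If $\Pi$ has a zero in $\mathbb D$, then iteration (2), (12) with $\gamma=1$ has an unbounded trajectory $(z^k)$ on problem (13).*

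*Proof.* The value $\Pi(0)$ follows from $\delta=\psi=\phi=1$ at $s=0$. For $s\ne0$, try
$$x^k=s^{-k}\xi\,(1,n),\qquad w^k=s^{-k}\eta\,(-n,1).$$
With $H=\operatorname{diag}(0,h)$, the equalities in (5) give
$$a^k=-(\delta I+H)x^k-(I+\delta H)w^k,\qquad p^k=(I+\psi H)x^k+\delta(I+\phi H)w^k.$$
The inclusion $a^k\in\partial d_1(p^k)$ means that $a^k_1+ma^k_2=0$ and $p^k_2=mp^k_1$. These equations read
$$\begin{pmatrix}(1+mn)\delta+hmn&m-n+mh\delta\\ n-m+nh\psi&\delta(1+mn+h\phi)\end{pmatrix}\begin{pmatrix}\xi\\\eta\end{pmatrix}=0.$$
The determinant is $\Pi(s)$. A zero in $\mathbb D$ is not $0$, so it gives an exponentially growing complex solution. All the relations are linear with real coefficients. By Lemma 3.1, the real and imaginary parts are trajectories, and at least one of them is unbounded. ∎

**Theorem 5.2.** *Let $\alpha\in\mathbb R$ and $h>0$ satisfy $\alpha h>-1$ and $q_\alpha(h)<0$. For all sufficiently small $\varepsilon>0$, Algorithm 1 with $\gamma=1$ has an unbounded trajectory on (13) with $m=-n=\varepsilon/2$.*

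*Proof.* Put $t=\alpha h$ and $s=1-\varepsilon y$. Then $\Pi/\varepsilon^2$ is a polynomial in $(y,\varepsilon)$, and
$$\frac{\Pi}{\varepsilon^2}=(1+t)y^2+1+\varepsilon y\Big[(h-t)y^2-\frac{h(1+t)}4+h\Big]+O(\varepsilon^2).$$
The simple root $y_0=i/\sqrt{1+t}$ at $\varepsilon=0$ continues to a root $y=y_0+\varepsilon y_1+O(\varepsilon^2)$, where
$$2(1+t)y_1=\frac{h-t}{1+t}+\frac{h(1+t)}4-h.$$
At this root,
$$1-|s|^2=\varepsilon^2\Big(2y_1-\frac1{1+t}\Big)+O(\varepsilon^3)=-\frac{q_\alpha(h)}{4(1+t)^2}\,\varepsilon^2+O(\varepsilon^3).$$
This is positive for small $\varepsilon$, so Lemma 5.1 applies. ∎

**Corollary 5.3.** *Let $\mathcal X$ be finite dimensional, let $\alpha\in[0,1]$, and let $d_2$ be quadratic with singular Hessian $H$. Algorithm 1 converges from all initial points, for all $d_1,d_3$ satisfying the standing assumptions, if and only if $q_\alpha(h)\ge0$ for every eigenvalue $h$ of $\gamma H$.*

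*Proof.* Sufficiency is Theorem 4.3. If $q_\alpha(h)<0$, then $h>0$. Place the two lines of Theorem 5.2 in the plane spanned by a null vector of $H$ and an eigenvector for $h$. Subtract $\langle b,\cdot\rangle$ from $d_3$ to cancel the linear term of $d_2$. In (5), this only shifts $w^k$ by a constant, so the unbounded trajectory persists. ∎

### 5.2 The optimal blend

For $\alpha\in[0,1]$, let $\Gamma(\alpha)$ be the largest number such that $q_\alpha\ge0$ on $[0,\Gamma(\alpha)]$. Given $L>0$, call $\gamma$ *admissible* for $\alpha$ if Algorithm 1 converges weakly from all initial points on every problem (1) that satisfies the standing assumptions and has quadratic $d_2$ with $\|H\|\le L$.

**Theorem 5.4.**

1. *For $\alpha\in[0,1]$, a step size $\gamma>0$ is admissible if and only if $\gamma L\le\Gamma(\alpha)$.*
2. *On $[0,3/128)$, the function $\Gamma$ increases strictly from $4$ toward $32/3$. It jumps to $\Gamma(3/128)=64$, and then decreases strictly to $\Gamma(1)=4$.*
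3. *For $\alpha\notin[0,1]$, no step size $\gamma\ge4/L$ is admissible.*

*In particular, the largest admissible step size over all real weights is $64/L$, and it is attained only at $\alpha=3/128$.*

*Proof.* Part 1 follows from Theorems 4.3 and 5.2.

For part 2, $q_0(h)=4-h$ gives $\Gamma(0)=4$. For $\alpha>0$ and $t=\alpha h$, the inequality $q_\alpha(h)\ge0$ is equivalent to $r(t)\le\alpha$, where
$$r(t)=\frac{t(1-t)^2}{4(1+2t)},\qquad r'(t)=\frac{(1+t)(1-t)(1-4t)}{4(1+2t)^2}.$$
Thus $r$ increases on $[0,1/4]$, decreases on $[1/4,1]$, and increases afterwards. Moreover,
$$r(1/4)=r(3/2)=3/128,\qquad r(4)=1.$$
Hence $t_\alpha=\alpha\Gamma(\alpha)$ increases through $(0,1/4)$ for $0<\alpha<3/128$, and through $[3/2,4]$ for $3/128\le\alpha\le1$. Since $q_\alpha(\Gamma(\alpha))=0$,
$$\Gamma(\alpha)=\frac{4(1+2t_\alpha)}{(1-t_\alpha)^2}.$$
This expression is strictly increasing for $0\le t_\alpha<1$ and strictly decreasing for $t_\alpha>1$. Its values at $0,\ 1/4,\ 3/2,\ 4$ are $4,\ 32/3,\ 64,\ 4$.

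For part 3, note that $q_\alpha(4)=64\alpha(1-\alpha)<0$. If $\alpha>-1/4$, apply Theorem 5.2 with $h=4$. Otherwise apply it with $h=-1/(2\alpha)\le2$, for which $q_\alpha(h)=-9h/4$. ∎

Some exact values are as follows.

| $\alpha$ | $0$ (dual ADMM) | $3/128$ | $1/10$ | $3/7$ | $1$ (scheme of [1]) |
|---|---|---|---|---|---|
| Largest admissible $\gamma L$ | $4$ | $64$ | $20$ | $7$ | $4$ |

**Remark 5.5.** The jump comes from the double root in
$$q_{3/128}(h)=\tfrac1{16}\big(1-\tfrac{3h}{32}\big)^2(64-h).$$
A slightly smaller weight opens an interval of unstable eigenvalues around $h=32/3$. The optimal weight should therefore never be rounded down.

**Remark 5.6.** These ranges are worst-case ranges, so they are consistent with the convergence observed in [1] at $\gamma=40/L$ on a particular problem. On the other hand, [1, Section 6] reports that the dual form of ADMM fails at $\gamma=1.8/L$ and $\gamma=3/L$ on a problem with quadratic $d_2$. Theorem 4.3 shows that the exact iteration converges at both step sizes.

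## 6 Longer Memory and Nonquadratic Terms

### 6.1 A bound independent of the memory length

One might hope that the rules (12) admit arbitrarily large $\gamma L$ as $\ell$ grows. The next theorem rules this out. Its proof studies the values omitted by holomorphic functions, a technique from the theory of simultaneous stabilization [4].

**Theorem 6.1.** *There is an absolute constant $\Gamma_*<\infty$ with the following property. Let $\gamma L\ge\Gamma_*$, and choose any $\ell$ and any constant real weights in (12), possibly depending on $\gamma$ and $L$. Then (2), (12) has an unbounded trajectory on some problem (13) with $h\le L$.*

*Proof.* By scaling and Lemma 5.1, it suffices to find $\Gamma_*$ such that, for every rule, $\Pi$ has a zero in $\mathbb D$ for some $h\le\Gamma_*$ and some $m\ne n$.

Suppose there is no such constant. Then for each integer $j\ge1$ there are polynomials $\psi_j,\phi_j$, equal to $1$ at $0$, for which (14) is zero-free in $\mathbb D$ whenever $0\le h\le j$ and $m\ne n$. Since $\Pi(0)\ne0$, (F3) extends this to $m=n$.

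*Step 1: passage to a limit.* Take $h=1$. The choices $n=0$ and $m=0$ show, respectively, that
$$\frac{\delta^2(1+\phi_j)}{1+\delta}\qquad\text{and}\qquad\frac{1+\psi_j}{\delta^2(1+\phi_j)}$$
omit $(-\infty,0]$ on $\mathbb D$. For the second function, the value $0$ is excluded by the open mapping theorem. Both functions equal $1$ at $s=0$. By (F4), applied to their square roots, $\phi_j$ and $\psi_j$ are locally uniformly bounded.

By Montel's theorem, a subsequence converges locally uniformly to holomorphic functions $\phi,\psi$ with $\phi(0)=\psi(0)=1$. By (F3), the corresponding function $\Pi$ is zero-free in $\mathbb D$ for all $h\ge0$ and all real $m,n$.

*Step 2: large curvature.* As $h\to\infty$, we have $\Pi/h^2\to mn\,\delta(\phi-\psi)$. This limit vanishes at $0$, so (F3) gives $\phi=\psi$. Consequently,
$$\Pi=(1+mn)^2\delta^2+(m-n)^2+hR,$$
where
$$R=\psi\big[(1+mn)\delta^2-n(m-n)\big]+m^2(1+n^2)\delta.$$
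Since $\Pi/h\to R$ and $R(0)=(1+m^2)(1+n^2)$, the function $R$ is zero-free. Taking $n=0$ shows that $\delta\psi$ omits $(-\infty,0]$.

Apply (F4) to $G=(\delta\psi)^{-1/2}$, and put $s=1-\varepsilon y$ with $\operatorname{Re}y>0$. As $\varepsilon\downarrow0$, the point $s$ lies in $\mathbb D$ and the ratio $|1-s|/(1-|s|)$ stays bounded, locally uniformly in $y$. Dominated convergence gives $\delta G\to2\nu(\{1\})$. Hence
$$\delta/\psi=(\delta G)^2\to\lambda:=4\nu(\{1\})^2\in[0,4].$$
The convergence is locally uniform in $y$, because these functions are holomorphic and locally uniformly bounded.

*Step 3: nearly parallel lines.* Take $m=\varepsilon\mu$ and $n=\varepsilon(\mu-1)$. Locally uniformly in the right half-plane,
$$\frac{R}{\varepsilon^2\psi}\to y^2+1-\mu+\lambda\mu^2.$$
If $\lambda=0$, choose $\mu=2$. The limit $y^2-1$ vanishes at $y=1$, contrary to (F3).

If $\lambda>0$, choose $\mu=1/8$ and $h=\lambda/\varepsilon$. Then $h\psi\to y$, and
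$$\frac{\Pi}{\varepsilon^2}\to y^3+y^2+\kappa y+1,\qquad\kappa=\frac78+\frac{\lambda}{64}<1.$$
This cubic is positive at $-1$, so it has a real root below $-1$. Its roots sum to $-1$, so another root has positive real part. This again contradicts (F3). ∎

### 6.2 The quadratic assumption cannot be dropped

**Theorem 6.2.** *Let $\alpha\in(0,1]$, $\gamma>0$ and $L>0$. There are indicator functions $d_1,d_3$ of two planes in $\mathbb R^4$ meeting only at $0$, and a strongly convex function $d_2$ with $L$-Lipschitz gradient and $\nabla d_2(0)=0$, such that Algorithm 1 has a trajectory with $\|x^k\|\to\infty$ exponentially.*

*Proof.* By scaling, let $\gamma=1$. Identify $\mathbb R^4$ with $\mathbb C^2$, and define
$$\rho(u)=\frac{|u_2|^2\operatorname{Im}(\bar u_1u_2)}{|u_1|^2+|u_2|^2},\qquad\rho(0)=0.$$
This function is smooth away from $0$, and $\rho(\zeta u)=|\zeta|^2\rho(u)$ for $\zeta\in\mathbb C$. Its Hessian is therefore bounded away from the origin, and its gradient is globally Lipschitz.

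For a small fixed $\tau>0$, the function $f=\frac L4\|\cdot\|^2+\tau\rho$ is strongly convex with $L$-Lipschitz gradient. It satisfies $\nabla f(\zeta u)=\zeta\nabla f(u)$. Write $\nabla f(1,\beta)=(f_1(\beta),f_2(\beta))$. For real $\beta$,
$$f_2(\beta)=\frac L2\beta+i\tau\frac{\beta^2}{1+\beta^2}.\tag{15}$$

Since $f_2$ is the gradient of the convex function $f(1,\cdot)$, the equation $\beta+\alpha f_2(\beta)=1$ has a unique solution $\beta_0\in\mathbb C$. If $\beta_0$ were real, taking imaginary parts and using (15) would give $\beta_0=0$, which is not a solution. So $\beta_0$ is not real, and there is $y_0$ with $y_0^2=-\beta_0$ and $\operatorname{Re}y_0>0$.

For $0<\varepsilon\le1$, set
$$d_1=i_{\mathbb C(1,\varepsilon)},\qquad d_2(u)=f(\varepsilon u_1,u_2),\qquad d_3=i_{\mathbb C(1,0)}.$$
These functions have the stated properties. With $s=1-\varepsilon y$, we look for a trajectory
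$$x^k=s^{-k}(1,0),\qquad w^k=s^{-k}(0,\beta/y),\qquad v^k=s^{-k}(1,\varepsilon\beta).$$
Here $w^k\in\partial d_3(x^k)$ and $v^k=x^k+\Delta w^k$. By homogeneity,
$$\nabla d_2(v^k)=s^{-k}\big(\varepsilon^2f_1(\beta),\varepsilon f_2(\beta)\big),\qquad\nabla d_2(x^k)=s^{-k}\big(\varepsilon^2f_1(0),0\big).$$

Define $a^k,p^k$ by (5), and put $\phi=1-(1-\alpha)s$. The remaining conditions $a^k_1+\varepsilon a^k_2=0$ and $p^k_2=\varepsilon p^k_1$ become
$$\begin{aligned}
y+\beta/y+\varepsilon\big(f_1(\beta)+f_2(\beta)\big)&=0,\\
\beta+\phi f_2(\beta)-1-\varepsilon^2\big(\phi f_1(\beta)-\alpha sf_1(0)\big)&=0.
\end{aligned}$$
At $\varepsilon=0$, the pair $(y_0,\beta_0)$ solves this system. The real Jacobian in $(y,\beta)$ is block triangular there, with invertible diagonal blocks $2I$ and $I+\alpha f_2'(\beta_0)$.

The implicit function theorem gives solutions with $y\to y_0$ as $\varepsilon\downarrow0$. For small $\varepsilon>0$ we then have $|s|<1$, and $\|x^k\|=|s|^{-k}\to\infty$. ∎

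**Remark 6.3.** For $\alpha=1$, the iteration operator in this example has a fixed point and an unbounded orbit, so it is not nonexpansive. Thus the averagedness assumed in [1, Section 4] does not follow from any upper bound on $\gamma L$.

## 7 Concluding Remarks

For a quadratic smooth term, replacing the lagged gradient of three-block ADMM entirely by the fresh one leaves the worst-case step size range unchanged. Replacing the fraction $3/128$ of it enlarges the range from $4/L$ to $64/L$, and no other weight does as well. Longer memory with constant weights can gain at most an absolute factor. For general smooth convex terms, no weight in $(0,1]$ guarantees convergence at any step size.

We have not determined the best constant in Theorem 6.1, which is at least $64$. The convergence proof uses function values, so it does not cover general maximal monotone operators in place of $\partial d_1$ and $\partial d_3$.
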